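# Admissible supports of large sparse Toeplitz covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a $p\times p$ Toeplitz correlation matrix whose non-zero correlations occur at $s$ lags not exceeding $S<p/2$ and have modulus at least $\sigma$. We ask which sets of lags are compatible with positive definiteness. For fixed $\sigma\le 1/2$ and $S=o(p)$, the number of such sets, over all $s$, is of exact order $S^{\lfloor 1/\sigma\rfloor-1}$. This follows from a sharp inequality: if the lags of a finite-range stationary field span $d$ dimensions, some non-zero correlation has modulus at most $1/(d+1)$. For a uniformly random set of $s$ lags with $\log S\ll s\ll S$, the largest possible $\sigma$ is asymptotic to $1/(2K\sqrt{s\log(S/s)})$. The constant $K=K(p,S)$ is given by a variational formula and tends to 1 when $S=o(p)$.

## 1 Introduction

Procedures for sparse signals are usually studied over classes in which a few coordinates are large and the others vanish. For a mean vector, any support can be combined with any signal strength. For the correlations of a time series this is false, because the covariance matrix must be positive definite.

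Bettache, Butucea and Sorba [3] observe $n$ independent $\mathcal N_p(0,\Sigma)$ vectors, where $\Sigma=[\sigma_{|i-j|}]$ and $\sigma_0=1$. They study testing and lag selection over the class $\mathcal F(s,S,\sigma)$ of positive definite Toeplitz matrices with exactly $s$ non-zero correlations, all at lags in $[S]=\{1,\dots,S\}$ and all of modulus at least $\sigma$. The subclass with positive correlations is $\mathcal F_+(s,S,\sigma)$. Their scan test runs over all $\binom Ss$ supports. Their simulations draw the support at random and find that its location does not affect the power.

We ask a question that precedes testing: which supports occur in $\mathcal F(s,S,\sigma)$?

**Contributions.** For strong correlations, we count the possible supports up to a constant factor (Theorem 3.1). The main step is a sharp inequality between the size of the correlations and the dimension spanned by their lags (Theorem 2.2).

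For weak correlations, we find the sharp threshold in $\sigma$ at which almost all supports stop being possible (Theorem 3.2). The result holds for every $S<p/2$. It allows the signs and sizes of the correlations to be chosen after the support has been drawn. As a by-product, the selector of [3] works on most supports with a much smaller threshold (Corollary 4.1).

**Bibliography.** The general bounds that we know follow from Spencer's discrepancy theorem [16] and from the solution of Littlewood's problem by McGehee, Pigno and Smith [11]. They place the critical $\sigma$ of any support between the orders $(s\log(eS/s))^{-1/2}$ and $1/\log(2s)$. Polynomial bounds are known when all non-zero correlations are equal, which is Chowla's cosine problem [2, 8, 15]. Those bounds do not apply when the correlations are only bounded from below.

For random supports, the closest work concerns the Lovász number of circulant graphs. This is the largest *sum* of a positive definite cyclic sequence with prescribed zeros. At density $1/2$, Bandeira et al. [1] determined it up to a factor $\sqrt{\log\log S}$, and Chen et al. [4] found its asymptotics. We treat vanishing density and arbitrary signs. Uniform lower bounds with a factor $\sqrt{\log(S/s)}$ are known for matrices with $S$ independent rows [5, 10], whereas here there are only $s$ random integers. Our constant $K$ is a banded version of the one found by Sen and Virág [14] for Toeplitz matrices with independent entries. We also borrow their idea of localizing in frequency.

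## 2 Positivity of the covariance matrix

Throughout, $S<p/2$, and $c,C$ are positive absolute constants. Integrals on the circle use normalized Lebesgue measure, and $|E|$ denotes measure or cardinality. The Fejér kernel is $F_m(x)=\sum_{|j|<m}(1-|j|/m)e^{ijx}\ge0$. For a probability measure $\mu$ on the circle, put $\hat\mu(j)=\int\cos(jx)\,d\mu$.

For $w\in\mathbb C^m$, extended by zero, let
$$\hat w(x)=\sum_k w_ke^{ikx},\qquad R_w(j)=\sum_k w_{k+j}\overline{w_k}.$$
For a real cosine polynomial $g$, let $T_m(g)$ be the Toeplitz matrix with $w^*T_m(g)w=\int g|\hat w|^2$. The operator norm is written $\|\cdot\|$.

Testing $\Sigma$ on the vector $(w_ke^{ikx})_k$ shows that, for every unit vector $w\in\mathbb R^p$,
$$1+2\sum_{j\ge1}R_w(j)\sigma_j\cos(jx)\ge0\quad\text{for all }x.\tag{1}$$
For constant $w$ we have $R_w(j)=1-j/p>1/2$ on $[S]$.

**Definition 1.** A non-empty set $J\subseteq[S]$ is *$\sigma$-admissible* if it is the set of non-zero lags of a matrix in $\mathcal F(|J|,S,\sigma)$. We write $\sigma^*(J)$ for the supremum of such $\sigma$.

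The bounds obtained from [11, 16] read as follows.

**Proposition 2.1.** *Every $J\subseteq[S]$ with $s\geq 1$ elements satisfies*
$$\frac{c}{\sqrt{s\log(eS/s)}}\le\sigma^*(J)\le\frac{C}{\log(2s)}.$$

It is classical that the last non-zero correlation of a moving average has modulus at most $1/2$. The next theorem is a counterpart in higher dimension.

**Theorem 2.2.** *Let $U\subset\mathbb Z^r\setminus\{0\}$ be a finite set spanning a space of dimension $d\ge1$. If $g(x)=\sum_{u\in U}c_ue^{i\langle u,x\rangle}$ is real-valued and $|c_u|\ge\sigma>0$ for all $u\in U$, then*
$$\min_x g(x)\le-(d+1)\sigma .$$
*In particular, if $1+g$ is a spectral density, then $\sigma\le1/(d+1)$.*

*Remark.* Equality holds for $1+g=|1+e^{ix_1}+\dots+e^{ix_d}|^2/(d+1)$. A bound on the $L^1$ norm alone could only give $\sigma=O(d^{-1/2})$, as the example $\sum_{k\le d}\cos x_k$ shows.

## 3 Admissible supports for stationary time series

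### 3.1 Strongly correlated covariance structure

Let $N(S,\sigma)$ be the number of $\sigma$-admissible subsets of $[S]$, of all sizes.

**Theorem 3.1.** *Fix $0<\sigma\le1/2$ and put $d=\lfloor1/\sigma\rfloor-1$. There are $\beta_\sigma,c_\sigma,C_\sigma>0$ such that, whenever $d\le S\le\beta_\sigma p$,*
$$c_\sigma S^d\le N(S,\sigma)\le C_\sigma S^d .$$
*The same bounds hold if $\mathcal F$ is replaced by $\mathcal F_+$.*

Thus moving averages with $d+1$ equal weights already produce a positive proportion of all admissible supports.

### 3.2 Weakly correlated covariance structure

Let $\mathbf S$ be a uniformly random $s$-element subset of $[S]$. We let $S\to\infty$ with
$$s/\log S\to\infty,\qquad s/S\to0,\qquad p>2S.\tag{2}$$
"With high probability" (w.h.p.) means with probability tending to 1. Put
$$L=\log(S/s),\qquad K^2=K(p,S)^2=\max_{w\in\mathbb C^p,\ \|w\|_2=1}\ \frac1S\sum_{j=1}^S|R_w(j)|^2 .$$
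The maximum is attained at a non-negative $w$, and $1-S/p\le K\le1$.

**Theorem 3.2.** *Under (2),*
$$2K\sqrt{s\log(S/s)}\;\sigma^*(\mathbf S)\longrightarrow1\quad\text{in probability.}$$

The upper bound comes from a statement about all cosine polynomials on $\mathbf S$ at once. We write $a_H$ for the restriction of a vector $a$ to $H$.

**Proposition 3.3.** *Assume (2) and fix $0<\varepsilon\le1/20$. W.h.p., the following holds for every $a\in\mathbb R^{\mathbf S}$ such that*
$$\sum_{j\in\mathbf S}a_j\cos(jx)\le1\ \text{ for all }x,\qquad\|a\|_1\ge\tfrac14\sqrt{s/L}.$$
*There is a set $H\subset\mathbf S$ with*
$$|H|\le\varepsilon s,\qquad\|a_H\|_1\le\varepsilon\|a\|_1,\qquad\|a_{\mathbf S\setminus H}\|_2\le\frac{1+10\varepsilon}{\sqrt L}.$$

**Discussion.** a) If $S=o(p)$ and $s\asymp S^\alpha$ with $0<\alpha<1$, the threshold is asymptotic to $1/(2\sqrt{(1-\alpha)s\log S})$.

b) By Proposition 2.1, a typical support is within a constant factor of the least favourable one.

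c) The upper bound in Theorem 3.2 also holds for $\mathcal F_+$. Our construction uses both signs, so it does not determine the threshold for that class.

## 4 Lag selection on a random support

The selector of [3] keeps the lags $j\le S$ whose unbiased empirical covariance satisfies $|\hat\sigma_j|>\tau$. Theorem 4.1 of [3] requires $\sigma$ to be at least of order $\sqrt{s\log S/(np)}$. By Theorem 3.2, no matrix with a typical support meets this requirement unless $np\ge cs^2L\log S$. The following guarantee is non-vacuous as soon as $np\ge Cs\log^6S$.

**Corollary 4.1.** *Under (2), w.h.p. every Toeplitz correlation matrix $\Sigma$ with support $\mathbf S$ satisfies*
$$\|\Sigma\|\le1+4\sqrt{s/L},\qquad\sum_j\sigma_j^2\le C\log^4S .$$
*Take $\tau=C'\log^{5/2}S/\sqrt{np}$ with $C'$ a large absolute constant. For every such $\Sigma$ with $\min_{j\in\mathbf S}|\sigma_j|\ge2\tau$, the selector has expected Hamming loss at most $2/S$.*

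## 5 Proofs

We use Hoeffding's inequalities freely, including for sampling without replacement [7].

### 5.1 Proof of Proposition 2.1

By [11], $\int|\sum_kc_ke^{in_kx}|\ge c\sum_k|c_k|/k$ for integers $n_1<n_2<\cdots$. The polynomial (1) with constant $w$ has $L^1$ norm 1, which gives the upper bound.

For the lower bound, let $x_l=2\pi l/(3S)$ for $1\le l\le3S$, and let $V=2F_{2S}-F_S$. The Fourier coefficients of $V$ equal 1 for $|j|\le S$ and vanish for $|j|\ge2S$. Averaging over this grid integrates polynomials of degree less than $3S$ exactly. Hence, for a probability measure $\mu$, the weights $\nu_l=(V*\mu)(x_l)/(3S)$ satisfy
$$\sum_l|\nu_l|\le3,\qquad\hat\mu(j)=\sum_l\nu_l\cos(jx_l)\quad(j\in[S]).\tag{3}$$

Spencer's theorem [16] states that, for $m\ge s$ vectors in $[-1,1]^s$, some sign vector has inner product at most $C\sqrt{s\log(2m/s)}$ in modulus with each of them. Apply it to the vectors $(\cos jx_l)_{j\in J}$ and use (3) for point masses. We obtain $g=\sum_{j\in J}\pm\cos(jx)$ with $\|g\|_\infty\le C\sqrt{s\log(eS/s)}$. The matrix $I_p+2\sigma T_p(g)$ has correlations $\pm\sigma$ on $J$, and it is positive definite if $2\sigma\|g\|_\infty<1$. ∎

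### 5.2 Proof of Theorem 2.2

We may take $\sigma=1$. Since $g$ is real, $U=-U$. For a subgroup or subspace $\Lambda$, let $g_\Lambda$ retain the terms with $u\in\Lambda$. It is the average of the translates of $g$ over the annihilator of $\Lambda\cap\mathbb Z^r$, so $\min g\le\min g_\Lambda$.

*Case $d=1$.* Let $u$ be a longest vector of $U$. Then $g_{\mathbb Zu}$ has only the frequencies $\pm u$, and its minimum is $-2|c_u|\le-2$.

*Case $d=2$.* Choose $u,v\in U$ spanning a parallelogram of maximal area, and let $\Lambda=\mathbb Zu+\mathbb Zv$. By maximality, every $ku+lv\in U\cap\Lambda$ has $|k|,|l|\le1$, and $u+v$, $u-v$ are not both in $U$. If neither is in $U$, then $\min g_\Lambda\le-4$. Otherwise
$$g_\Lambda=2(a_1\cos t_1+a_2\cos t_2+a_3\cos t_3),\qquad a_i\ge1,$$
where $(t_1,t_2,t_3)$ ranges over all triples with a prescribed sum modulo $2\pi$. Any sum can be reached with $t_1=t_2=t_3\in[2\pi/3,4\pi/3]$. At that point $g_\Lambda\le-3$.

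*Case $d\ge3$.* We use Hansen's extension [6] of the Sylvester–Gallai theorem. It states that a finite set spanning real projective $m$-space, $m\ge2$, spans a hyperplane in which all of its points but one lie in an $(m-2)$-dimensional flat.

Apply this to the lines $\mathbb Ru$, $u\in U$. We get a subspace $W=W_1\oplus W_2$, spanned by $U\cap W$, with
$$\dim W_1=d-2,\qquad\dim W_2=1,\qquad U\cap W\subset W_1\cup W_2.$$
Each $W_i$ is then spanned by $U\cap W_i$. The linear form $\langle\cdot,x\rangle$ can be prescribed independently on $W_1$ and $W_2$. By induction,
$$\min g\le\min g_W=\min g_{W_1}+\min g_{W_2}\le-(d-1)-2 .\qquad∎$$

### 5.3 Proof of Theorem 3.1

*Lower bound.* Let $A$ consist of 0 and $d$ elements of $[S]$. The spectral density $|\sum_{a\in A}e^{iax}|^2/(d+1)$ gives a positive definite matrix. Its non-zero correlations are at least $1/(d+1)\ge\sigma$, and its support is $(A-A)\cap[S]$. This support contains $A\setminus\{0\}$ and has at most $\binom{d+1}2$ elements. It therefore comes from a bounded number of the $\binom Sd$ sets $A$.

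*Upper bound.* Choose $\beta_\sigma<1/2$ such that $\sigma'=(1-\beta_\sigma)\sigma>1/(d+2)$. Let $\mathcal A_s$ be the set of vectors $(j_1,\dots,j_s)$ of distinct positive integers for which
$$1+2\sum_kc_k\cos(j_kx)\ge0\ \text{ for all }x,\quad\text{for some real }c_k\text{ with }\sigma'\le|c_k|\le1.$$
This set does not depend on $S$ or $p$. By (1), it contains every $\sigma$-admissible support of size $s$. By Proposition 2.1, only boundedly many sizes $s$ occur. A subspace of dimension at most $d$ contains at most $S^d$ points of $[S]^s$. It is thus enough to prove the following claim for $W=\mathbb R^s$.

*For every rational subspace $W$, the set $\mathcal A_s\cap W$ is covered by finitely many subspaces of dimension at most $d$.*

We split according to linear relations among the frequencies, as Mercer [12] does for short cosine sums. Use induction on $r=\dim W$. We may assume $r>d$ and $\mathcal A_s\cap W\neq\emptyset$.

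A basis of $W\cap\mathbb Z^s$ parametrizes this lattice as $(\langle u_k,m\rangle)_{k\le s}$ with $m\in\mathbb Z^r$. The vectors $u_k\in\mathbb Z^r$ span $\mathbb R^r$. The $2s$ vectors $\pm u_k$ are distinct and non-zero, because $W$ contains a vector with distinct positive entries. By Theorem 2.2, for every allowed $c$, the function $f_c(y)=1+2\sum_kc_k\cos\langle u_k,y\rangle$ satisfies
$$\min f_c\le1-(d+2)\sigma'<0 .$$

The functions $f_c$ are equicontinuous. Hence there is one product Fejér kernel $\Phi$ such that, for each $c$, some $y_c$ makes the mean of $f_c(y)\Phi(y-y_c)$ negative. The frequencies of these products lie in a finite set $\Gamma\subset\mathbb Z^r$ independent of $c$.

Suppose $m$ gives a point of $\mathcal A_s$ with coefficients $c$. Then the product is non-negative on the closed curve $y=xm$, so its mean on that curve differs from its mean on the torus. This forces $\langle z,m\rangle=0$ for some non-zero $z\in\Gamma$. Thus $\mathcal A_s\cap W$ lies in finitely many proper rational subspaces of $W$, and the induction hypothesis applies. ∎

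### 5.4 Proof of Proposition 3.3

All inequalities below are for large $S$. Put
$$\theta=s/S=e^{-L},\quad\kappa=s/L,\quad\omega=\min(L,\kappa),\quad\ell_k=\log(es/k),\quad\rho_k=\ell_k\sqrt{L/k}.$$
By (2), $\omega\to\infty$. We will use the bound $\sum_{r\le k}\rho_r\le C\ell_k\sqrt{kL}$.

The first lemma relies on Maurey's empirical method, as used for random Fourier matrices in [13].

**Lemma 5.1.** *W.h.p., the following holds for every probability measure $\mu$ such that either*

*(a) $\sum_{j\le S}\hat\mu(j)^2\le1/\theta$, or*

*(b) $\hat\mu$ vanishes on $[S]\setminus\mathbf S$.*

*For all $k\le s$, the $k$-th largest of the numbers $|\hat\mu(j)|$, $j\in\mathbf S$, is at most $C\rho_k$.*

*Proof.* We first show that, for a large constant $C_1$, w.h.p.
$$|\{j\in\mathbf S:|\hat\mu(j)|>t+C_1\rho_k\}|\le2\theta\,|\{j\le S:|\hat\mu(j)|>t\}|+k\tag{4}$$
for all probability measures $\mu$, all $t\ge0$ and all $k\in[s]$.

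We may assume $\eta:=C_1\rho_k\le1$. Put $\Lambda=L\ell_k\ge\max(1,\log(S/k))$. Then $k\ge C_1^2\Lambda$. Considering the cases $k\le\sqrt S$ and $k>\sqrt S$ gives $k\ge100\log S$.

By (3), $\hat\mu(j)=\mathbb E[\xi\cos(jX)]$ for all $j\le S$, for a random pair with $\xi\in\{0,\pm3\}$ and $X$ in the grid. Let $Z_j$ be the corresponding average over $m=\lceil300\ell_k/\eta^2\rceil$ independent copies. Let $E=\{j\le S:|Z_j-\hat\mu(j)|>\eta/2\}$. Each $j$ lies in $E$ with probability at most $2e^{-m\eta^2/72}\le k/(20s)$. So, for any given $\mathbf S$, some realization satisfies
$$|E\cap\mathbf S|+2\theta|E|\le k/2 .$$
For this realization, put $B=\{j\le S:|Z_j|>t+\eta/2\}$. Then (4) follows if
$$|\mathbf S\cap B|\le2\theta|B|+k/4.\tag{5}$$

For fixed $B$, inequality (5) fails with probability at most $e^{-k/4}$, because $\mathbb Ee^{|\mathbf S\cap B|}\le e^{2\theta|B|}$. Counting multisets of pairs and then level sets, there are at most $(S+1)(10eS/m)^m$ possible sets $B$. With $\delta=301/C_1^2$ we have $m\le\delta k/\Lambda$. For large $C_1$, this gives
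$$m\log(10eS/m)\le\delta k\,(\log(10e/\delta)+2)\le k/10 .$$
The union bound over $B$ is at most $e^{-k/8}\le S^{-12}$. Summing over $k$ proves (4).

In case (a), take $t=\rho_k\ge k^{-1/2}$. The right side of (4) is then at most $3k$.

In case (b), the counts over $\mathbf S$ and over $[S]$ are the same function $N(t)$. Since $2\theta\le1/4$, the bound $N(t)\le4k$ implies $N(t+C_1\rho_k)\le2k$. Start with $t=0$ and the largest power of two $k\le s$, and halve $k$ repeatedly. Summing a geometric series gives $N(C\rho_k)\le2k$ for all powers of two $k\le s$.

Both cases give the lemma after changing $C$, since $\rho_k$ changes by a bounded factor when $k$ does. For bounded $k$ use $|\hat\mu|\le1$. ∎

**Lemma 5.2.** *Suppose $\kappa\le L^6$ and put $q=\lfloor L/(4\log\kappa)\rfloor$. W.h.p., whenever $\sum_{j\in\mathbf S}a_j\cos(jx)\le1$ for all $x$, any $q$ of the numbers $|a_j|$ sum to at most 2.*

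*Proof.* Consider linear relations with coefficients in $\{\pm1,\pm2\}$ among at most $q+1$ distinct elements of $\mathbf S$. Their expected number is at most
$$\frac2S\Big(\frac{4es}{q+1}\Big)^{q+1}\le\frac2S\kappa^{2q+2}\le2e^{-L/2}L^{12}\to0 .$$
Suppose there is no such relation, and let $A\subset\mathbf S$ have $q$ elements. The Riesz product $\prod_{j\in A}(1+\operatorname{sgn}(a_j)\cos jx)$ is then a probability density. Its cosine coefficients are $\operatorname{sgn}(a_j)/2$ on $A$ and 0 on $\mathbf S\setminus A$. Integrate the assumed inequality against it. ∎

From now on write $\mathbf S=\{j_1,\dots,j_s\}$, drawn without replacement, and index coefficients by $i\in[s]$. Put $\gamma=\omega^{-1/100}$. For $b\in\gamma^3\mathbb Z^s$, let
$$H=\{i:|b_i|>\gamma^{-3}\},\qquad v=\|b_{H^c}\|_2,\qquad h(x)=\sum_{i\in H}b_i\cos(j_ix).$$
Let $m_0$ be the largest number with $|\{h\ge m_0\}|\ge\gamma/4$. We call $(k,b)$ a *profile* if $k$ is an integer and
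$$\omega^{1/4}L\le k\le s\le\omega^5k,\qquad\|b\|_1\le k/\gamma,\qquad v\ge\sqrt k/2 .$$

The set of profiles is deterministic. Put $D=\gamma^{-4}k$. The vector $b/\gamma^3$ has integer entries and $\ell^1$ norm at most $D$. So $b$ has at most $D$ non-zero entries, and for given $k$ the number of profiles is at most
$$(2e(1+s/k))^D\le\exp(CD\log\omega).\tag{6}$$

The next lemma is a Lindeberg replacement argument in which a few terms may be left unreplaced. This makes its failure probability small enough for a union bound over (6).

**Lemma 5.3.** *W.h.p., for every profile there is a set $B\subset H^c$ with $|B|\le\gamma^{10}k$ such that*
$$\Big|\Big\{x:\sum_{i\notin B}b_i\cos(j_ix)\ge m_0+(1-3\varepsilon)v\sqrt L\Big\}\Big|\ge\theta.\tag{7}$$

*Proof.* Fix a profile and reveal $j_i$ for $i\in H$. This determines $h$ and $m_0$. Put $z=m_0+(1-\varepsilon)v\sqrt L$. Let $\psi$ equal 0 below $z-v$, equal 1 above $z$, and be affine in between. For independent uniform angles $x,t_1,\dots,t_s$ and a set $G\subset H^c$, define
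$$Y_G=h(x)+\sum_{i\in G}b_i\cos(j_ix)+\sum_{i\notin G\cup H}b_i\cos t_i,\qquad\Psi_G=\mathbb E_{x,t}\,\psi(Y_G)^2 .$$

We use Kolmogorov's lower bound [9, Lemma 8.1]. Let $W$ be a sum of independent centered variables bounded by $M$, with variance $V$. Then $\mathbb P(W>y)\ge e^{-(1+\varepsilon)y^2/(2V)}$, provided that $y/\sqrt V$ is large enough and $yM/V$ is small enough in terms of $\varepsilon$.

Apply this to $\sum_{i\notin H}b_i\cos t_i$ with $V=v^2/2$, $M=\gamma^{-3}$ and $y=(1-\varepsilon)v\sqrt L$. Here $y/\sqrt V\to\infty$ and $yM/V\le4\gamma^{-3}\omega^{-1/8}\to0$. Hence
$$\Psi_\emptyset\ge\tfrac\gamma4\,\theta^{1-\varepsilon}.\tag{8}$$

Start from $G=\emptyset$ and reveal, one at a time, the $j_i$ with $i\notin H$ and $b_i\ne0$. Before revealing $j_i$, form the Lipschitz function
$$\Phi(x,t)=\mathbb E[\psi(Y_G)^2\mid x,\ t_i=t].$$
If $j_i=j$, adding $i$ to $G$ would change $\Psi_G$ by
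$$\Delta(j)=\int\Phi(x,jx)\,dx-\iint\Phi=\sum_{r\ne0}\hat\Phi(-rj,r),$$
where $\hat\Phi$ denotes the Fourier coefficients on the two-dimensional torus. We have $|\partial_t\Phi|\le2|b_i|v^{-1}\mathbb E[\psi(Y_G)\mid x,t_i=t]$. The Cauchy–Schwarz, Bessel and Jensen inequalities give
$$\sum_{j\ge1}\Delta(j)^2\le\frac{\pi^2}3\sum_{j\ge1}\sum_{r\neq0}r^2|\hat\Phi(-rj,r)|^2\le\frac{\pi^2}3\iint(\partial_t\Phi)^2\le\frac{16\,b_i^2\,\Psi_G}{v^2}.\tag{9}$$
Add $i$ to $G$ if $\Delta(j_i)^2\le16b_i^2\Psi_G/(v^2S\theta^{\varepsilon/2})$. Otherwise put $i$ in $B$.

Given the past, $j_i$ is uniform on at least $S/2$ values. By (9), it is put in $B$ with conditional probability at most $2\theta^{\varepsilon/2}$. Therefore
$$\mathbb P(|B|>\gamma^{10}k)\le2^D(2\theta^{\varepsilon/2})^{\gamma^{10}k}.$$
Since $\gamma^{10}L\ge\omega^{0.9}$ and $D=\omega^{0.04}k$, the product of this bound with (6) is at most $e^{-k}$. Summing over $k\ge L$ shows that w.h.p. $|B|\le\gamma^{10}k$ for all profiles.

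Each addition to $G$ lowers $\sqrt{\Psi_G}$ by at most $|\Delta(j_i)|/\sqrt{\Psi_G}$. As $\|b_{H^c}\|_1\le v\sqrt s$, the total decrease is at most $4\theta^{1/2-\varepsilon/4}$. By (8) and $\gamma\ge L^{-1/100}$, the final value satisfies $\Psi_G\ge2\theta$. Hence $Y_G\ge z-v$ with probability at least $2\theta$.

At the end,
$$Y_G=\sum_{i\notin B}b_i\cos(j_ix)+\sum_{i\in B}b_i\cos t_i,\qquad\|b_B\|_2^2\le\gamma^4k\le4\gamma^4v^2.$$
The last sum exceeds $\varepsilon v\sqrt L$ with probability at most $\exp(-\varepsilon^2L/(8\gamma^4))\le\theta$. Since $v\le\varepsilon v\sqrt L$, this proves (7). ∎

We now work on the events of the three lemmas. Let $g=\sum_ia_i\cos(j_ix)\le1$ with $\|a\|_1\ge\sqrt\kappa/4$.

*Step 1: choice of scale.* Let $M_r$ be the sum of the $r$ largest $|a_i|$. Choose an integer $k\in[L,s]$ maximizing $M_k/k^{1/4}$. Then
$$M_r\le(r/k)^{1/4}M_k\quad(L\le r\le s),\qquad\text{so}\qquad\sqrt\kappa\le4(s/k)^{1/4}M_k.\tag{10}$$
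Lemma 5.1(b), applied to the density $1-g$, gives $M_k\le C\ell_k\sqrt{kL}$. By (10), $(s/k)^{1/4}\le CL\ell_k$, and hence $s/k\le L^5$. Since also $s/k\le\kappa$, we get $s\le\omega^5k$.

If $\kappa>L^6$, then $k\ge s/L^5\ge L^2$. If $\kappa\le L^6$, Lemma 5.2 gives $M_k\le C(k/L)\log\kappa$. Then (10) yields $\kappa^{1/4}\le C(k/L)^{3/4}\log\kappa$, so $k\ge\kappa^{1/4}L$. In both cases $k\ge\omega^{1/4}L$.

*Step 2: rounding.* Put $\alpha=M_k/k$ and write $a/\alpha=b+\zeta$, where $b$ is obtained by rounding towards zero to $\gamma^3\mathbb Z$. By (10), the $r$-th largest $|a_i|/\alpha$ is at most $(k/r)^{3/4}$ for $r\ge L$. Thus $b$ has at most $D$ non-zero entries. Since $\gamma^4k\ge L+1$, we also have $|H|\le\gamma^4k$. Using (10) again,
$$\|b\|_1\le k/\gamma,\qquad\|a_H\|_1\le\gamma M_k\le\gamma\|a\|_1 .$$

The $r$-th largest $|\zeta_i|$ is at most $\min(\gamma^3,(k/r)^{3/4})$, so $\|\zeta\|_2\le C\gamma\sqrt k$. Among the $k$ largest $|a_i|$, those outside $H$ sum to at least $(1-\gamma)\alpha k$. Hence $\|a_{H^c}\|_2\ge(1-\gamma)\alpha\sqrt k$. It follows that
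$$v\ge\sqrt k/2,\qquad\|a_{H^c}\|_2\le(1+C\gamma)\alpha v.\tag{11}$$
So $(k,b)$ is a profile, and $H$ has the first two required properties.

*Step 3: a test measure.* Let $\mu$ be uniform on the set in (7). By Bessel's inequality, Lemma 5.1(a) applies to $\mu$. Since $s/k\le\omega^5$, it gives
$$\sum_{i\in B}|b_i\hat\mu(j_i)|\le C\gamma^{-3}\sum_{r\le\gamma^{10}k}\rho_r\le C\gamma^2\sqrt{kL}\,\log\omega .$$
Splitting the next sum at $r=D$, it also gives
$$\sum_i|\zeta_i\hat\mu(j_i)|\le C\sum_{r\le s}\min(\gamma^3,(k/r)^{3/4})\rho_r\le C\gamma\sqrt{kL}\,\log\omega .$$
These two errors total at most $\varepsilon v\sqrt L$. Integrating $g\le1$ against $\mu$ yields
$$1/\alpha\ge m_0+(1-4\varepsilon)v\sqrt L.\tag{12}$$

*Step 4: the large coefficients.* Since $g\le1$ and $\int g=0$, the set $\{g\ge-\gamma\}$ has measure at least $\gamma/2$. The function $g/\alpha-h$ has $L^2$ norm at most $2v$. It therefore exceeds $\varepsilon v\sqrt L$ on a set of measure at most $4/(\varepsilon^2L)\le\gamma/4$. Hence
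$$m_0\ge-\gamma/\alpha-\varepsilon v\sqrt L.$$
With (12), this gives $(1-5\varepsilon)\alpha v\sqrt L\le1+\gamma$. By (11), $\|a_{H^c}\|_2\le(1+10\varepsilon)/\sqrt L$. ∎

### 5.5 Proof of Theorem 3.2

Fix $0<\varepsilon\le1/20$.

*Upper bound.* Let $w\ge0$ attain $K$, so that $0\le R_w\le1$. W.h.p., $\sum_{j\in\mathbf S}R_w(j)^2\ge(K^2-\varepsilon)s$.

Suppose $\mathbf S$ is $\sigma$-admissible with $\sigma\ge1/(2K\sqrt{sL})$, and put $a_j=-2R_w(j)\sigma_j$. By (1), $\sum a_j\cos(jx)\le1$. Since $K\ge1/2$,
$$\|a\|_1\ge2\sigma(K^2-\varepsilon)s\ge\tfrac14\sqrt{s/L}.$$
Proposition 3.3 now gives
$$4\sigma^2(K^2-2\varepsilon)s\le\|a_{\mathbf S\setminus H}\|_2^2\le(1+10\varepsilon)^2/L .$$
Thus $2K\sqrt{sL}\,\sigma^*(\mathbf S)\le1+C\varepsilon$ w.h.p.

*Lower bound.* It suffices to find, w.h.p., signs such that $g=\sum_{j\in\mathbf S}\pm\cos(jx)$ satisfies
$$\|T_p(g)\|\le(1+C\varepsilon)K\sqrt{sL}.\tag{13}$$
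Indeed, $I_p+2\sigma T_p(g)$ is positive definite whenever $2\sigma\|T_p(g)\|<1$.

For $g$ of degree at most $S$ and $m>S$, we have $(m-S)g=m\,g*F_m-S\,g*F_S$. Each value of either convolution is a value of the quadratic form $T_m(g)$ at a unit vector. Therefore
$$\|g\|_\infty\le\frac{m+S}{m-S}\|T_m(g)\|.\tag{14}$$
Since $\|T_p(g)\|\le\|g\|_\infty$ and $K$ is non-decreasing in $p$, (14) reduces (13) to the case $p\le\lceil S/\varepsilon\rceil$. In that case (13) follows from the next two lemmas, where the constants in $O(\cdot)$ may depend on $\varepsilon$.

**Lemma 5.4.** *Let $2S<p\le\lceil S/\varepsilon\rceil$ and $\lambda=K+4\varepsilon$. There is a deterministic family $\mathcal V\subset[-1,1]^S$ of $O(S)$ vectors, all but $O(1)$ of which satisfy $\|u\|_2^2\le\lambda^2S/2$, such that every $g=\sum_{j\le S}a_j\cos(jx)$ obeys*
$$(1-12\varepsilon)\|T_p(g)\|\le\max_{u\in\mathcal V}|\langle a,u\rangle| .$$

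*Proof.* Put $q=\lceil\varepsilon^2S\rceil$, $P=p+q$ and $Q(w)=\int g|\hat w|^2$. Let $\chi(x)=q^{-1/2}\sum_{k=0}^{q-1}e^{ikx}$, so that $|\chi|^2=F_q$. For a unit vector $w\in\mathbb C^p$, define $w_y\in\mathbb C^P$ by $\hat w_y(x)=\hat w(x)\chi(x-y)$. Then
$$Q(w)=\int Q(w_y)\,dy,\qquad\int\|w_y\|_2^2\,dy=1 .$$

A vector of $\mathbb C^P$ is determined by its transform at the points $y_l=2\pi l/P$. Obtain $w_y'$ from $w_y$ by setting these values to zero at all points farther than $\pi/(\varepsilon^2q)$ from $y$. The kernel $F_q$ has mass at most $\varepsilon^2$ beyond that distance. By the discrete Parseval identity, $\int\|w_y-w_y'\|_2^2\,dy\le\varepsilon^2$.

Each $w_y'$ involves at most $m=O(1)$ consecutive grid points. Let $\mathcal N_0$ be an $\varepsilon$-net, of size $O(1)$, of the unit vectors involving only $y_1,\dots,y_m$. Let $\mathcal N$ consist of the modulations $(z_ke^{iky_l})_k$ with $z\in\mathcal N_0$ and $l\le P$. We have
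$$|Q(z)-Q(z')|\le\|g\|_\infty\|z-z'\|_2(\|z\|_2+\|z'\|_2).$$
Use this once to pass from $w_y$ to $w'_y$, and once for the net. Together with (14), it gives
$$|Q(w)|\le\max_{\mathcal N}|Q|+4\varepsilon\|g\|_\infty\le\max_{\mathcal N}|Q|+12\varepsilon\|T_p(g)\| .$$

On $\mathcal N$, the form $Q$ equals $\langle a,u\rangle$ with $u_j=\operatorname{Re}(R_z(j)e^{ijy_l})$. Let $\mathcal V$ be the family of these vectors. They satisfy
$$2\|u\|_2^2=\sum_{j\le S}|R_z(j)|^2+\operatorname{Re}\sum_{j\le S}R_z(j)^2e^{2ijy_l}.$$
The last sum has mean square at most $S$ over $l$, because $2S<P$. Its modulus thus exceeds $\varepsilon S$ for at most $P/(\varepsilon^2S)=O(1)$ values of $l$.

The last $q$ coordinates of $z$ have $\ell^1$ norm at most $\sqrt q$. By Young's inequality, deleting them changes $R_z$ by at most $2\sqrt q$ in $\ell^2$. So the first sum is at most $(K+3\varepsilon)^2S$. Finally, $(K+3\varepsilon)^2+\varepsilon\le\lambda^2$. ∎

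The second lemma follows Spencer's pigeonhole argument [16], keeping track of the constant.

**Lemma 5.5.** *For this family, w.h.p. there are signs $(\xi_j)_{j\in\mathbf S}$ such that $|\sum_{j\in\mathbf S}\xi_ju_j|\le(1+2\varepsilon)\lambda\sqrt{sL}$ for all $u\in\mathcal V$.*

*Proof.* Since $s/\log S\to\infty$, w.h.p. every non-exceptional $u$ satisfies $\sum_{j\in\mathbf S}u_j^2\le(1+\varepsilon)\lambda^2s/2$. Fix such an $\mathbf S$ and put $t=(1+\varepsilon)\lambda\sqrt{sL}$. For uniform random signs, let $Z_u$ be the integer nearest to $\sum_{j\in\mathbf S}\xi_ju_j/(2t)$.

For non-exceptional $u$ and integers $r\ge1$,
$$\mathbb P(|Z_u|\ge r)\le2\theta^{(1+\varepsilon)(2r-1)^2},$$
so $\mathbb E|Z_u|\le3\theta^{1+\varepsilon}$. For exceptional $u$, $\mathbb E|Z_u|\le\sqrt s/t\le1$.

An integer variable with $\mathbb E|Z|\le\eta\le1$ has entropy at most $C\eta\log(e/\eta)$, by comparison with a two-sided geometric law. The joint entropy of $(Z_u)$ is therefore
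$$\mathcal H=O(S\theta^{1+\varepsilon}L+1)=o(s).$$
Consequently, $(Z_u)$ is constant on a set $\mathcal A$ of sign vectors of probability at least $e^{-\mathcal H}$.

By the bounded differences inequality, the mean Hamming distance from a uniform sign vector to $\mathcal A$ is at most $\sqrt{s\mathcal H/2}$. The same holds for $-\mathcal A$. Hence some $\xi',\xi''\in\mathcal A$ agree in only $s'=o(s)$ coordinates. The vector $(\xi'-\xi'')/2$ assigns signs to all other coordinates, and its inner product with each $u$ has modulus at most $t$.

Spencer's theorem assigns the remaining $s'$ signs at an additional cost $O(\sqrt{s'\log(eS/s')})=o(\sqrt{sL})$. ∎

The two lemmas give (13). Since $\varepsilon$ was arbitrary, Theorem 3.2 follows. ∎

### 5.6 Proof of Corollary 4.1

Put $a_j=-2(1-j/p)\sigma_j$. Then $|\sigma_j|\le|a_j|$, and $\sum a_j\cos(jx)\le1$ by (1). Proposition 3.3 with $\varepsilon=1/20$ and the Cauchy–Schwarz inequality give $\|a\|_1\le2\sqrt{s/L}$. Bounding row sums gives the estimate on $\|\Sigma\|$. Lemma 5.1(b) gives
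$$\sum_j\sigma_j^2\le C\sum_{k\le s}\rho_k^2\le C\log^4S.$$

We have $\hat\sigma_j=\operatorname{Tr}(A_j\Sigma_n)$, where $\Sigma_n$ is the sample covariance matrix and $A_j=T_p(\cos jx)/(p-j)$ has norm at most $2/p$. Theorem 2.2 of [3] gives, for $u>0$,
$$\mathbb P\Big(|\hat\sigma_j-\sigma_j|\ge\max\Big\{\sqrt{\tfrac{2u}n}\,\|A_j\Sigma\|_F,\ \tfrac{2u}n\|A_j\Sigma\|\Big\}\Big)\le2e^{-u/4}.$$
The two estimates above yield $\|A_j\Sigma\|_F\le C\log^2S/\sqrt p$ and $\|A_j\Sigma\|\le C/\sqrt p$. Taking $u=8\log S$, each of the $S$ lags is misclassified with probability at most $2/S^2$. ∎

## References

[1] A. S. Bandeira, J. Błasiok, D. Dmitriev, U. Faure, A. Kireeva and D. Kunisky. The Lovász number of random circulant graphs. arXiv:2502.16227, 2025.

[2] B. Bedert. Polynomial bounds for the Chowla cosine problem. arXiv:2509.05260, 2025.

[3] N. Bettache, C. Butucea and M. Sorba. Fast nonasymptotic testing and support recovery for large sparse Toeplitz covariance matrices. arXiv:2102.06817, 2021.

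[4] X. Chen, H. Hu, Y. Hu, W. Wang and L. Yang. Sharp asymptotics for the Lovász number of random circulant graphs. arXiv:2610.22971, 2026.

[5] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson and H. Rauhut. On the geometry of polytopes generated by heavy-tailed random vectors. arXiv:1907.07258, 2019.

[6] S. Hansen. A generalization of a theorem of Sylvester on the lines determined by a finite point set. *Math. Scand.* 16:175–180, 1965.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.

[8] Z. Jin, A. Milojević, I. Tomon and S. Zhang. From small eigenvalues to large cuts, and Chowla's cosine problem. arXiv:2509.03490, 2025.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] A. E. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195:491–523, 2005.

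[11] O. C. McGehee, L. Pigno and B. Smith. Hardy's inequality and the $L^1$ norm of exponential sums. *Ann. of Math.* 113:613–618, 1981.

[12] I. Mercer. Finite searches, Chowla's cosine problem, and large Newman polynomials. arXiv:1709.06612, 2017.

[13] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61:1025–1045, 2008.

[14] A. Sen and B. Virág. The top eigenvalue of the random Toeplitz matrix and the sine kernel. *Ann. Probab.* 41:4050–4079, 2013.

[15] A. Shankar. A quarter-power bound for Chowla's cosine problem. arXiv:2611.11144, 2026.

[16] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289:679–706, 1985.
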